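\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}
\usepackage[paper=a4paper, left=1.3in, right=1.3in, top=1.2in, bottom=1.3in]{geometry}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{conjecture}{Conjecture}

\title{\vspace{-3em}Log-convexity of moments of order at least 3 of averages of centred i.i.d. random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $\bar X_n$ be the average of $n$ i.i.d. real random variables with a finite $p$th moment. We prove that for $p\ge3$ the sequence $\E\max\{\bar X_n,0\}^p$ is log-convex as soon as the mean is nonnegative. This was known for nonnegative summands, as conjectured by Lamkin and Tkocz and proved by Gon\c{c}alves, Madrid and Ramos. Both thresholds, on $p$ and on the mean, are sharp. The absolute central moments of order $p>0$ of $\bar X_n$ are log-convex for every distribution exactly when $p=2$ or $p\ge3$. For $1<p<3$, we obtain the one-sided result under a condition strictly weaker than nonnegativity. We also show that $\E f(\bar X_n)$, when finite, is convex in $n$ if $f''$ is nonnegative and convex.
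\end{abstract}

\bigskip

\begin{footnotesize}
\noindent {\em 2020 Mathematics Subject Classification.} Primary 60E15; Secondary 05A20, 26D15.

\noindent {\em Key words.} log-convexity, central moments, sums of independent random variables, Popoviciu's inequality
\end{footnotesize}

\section{Introduction and results}

Let $X_1,X_2,\ldots$ be i.i.d. copies of a real random variable $X$, and write $S_n=X_1+\dots+X_n$ and $\bar X_n=S_n/n$. For a convex function $f$, Jensen's inequality shows that
\begin{equation}\label{eq:an}
a_n=\E f(\bar X_n),\qquad n=1,2,\ldots,
\end{equation}
does not increase with $n$. We study inequalities between three consecutive terms of this sequence, mainly for $f(x)=x_+^p$, where $x_+=\max\{x,0\}$, that is, for
\begin{equation}\label{eq:bn}
b_n=\E(\bar X_n)_+^p,\qquad n=1,2,\ldots.
\end{equation}
A nonnegative sequence $(x_n)_{n\ge1}$ is log-convex if $x_n^2\le x_{n-1}x_{n+1}$ for all $n\ge2$, and log-concave if the opposite inequalities hold. Log-convex sequences are convex, and by the Cauchy--Schwarz inequality their sums and mixtures are log-convex.

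For positive $X$, Lamkin and Tkocz \cite{LT} proved that $(a_n)$ is log-convex if $f$ is completely monotone, and log-concave if $f(0)=0$ and $f'$ is completely monotone. They conjectured that $(b_n)$ is log-convex for $p>1$ and $X\ge0$, and obtained $b_n^2\le b_{n-1}b_{n+1}$ for integer $p$ and $n\ge p^2$. Jiao and Li \cite{JL} settled the gamma case and, for integer $p$, the Poisson case, and Ouimet \cite{O} settled the Bernoulli case. The full conjecture was proved by Gon\c{c}alves, Madrid and Ramos \cite{GMR}, through a pointwise inequality for products of averages of nonnegative numbers.

These results concern nonnegative summands, so they say nothing about central moments. Our main result allows both signs.

\begin{theorem}\label{thm:main}
Let $p>1$ and let $X$ be a real random variable with $\E X_+^p<\infty$. Suppose that
\begin{equation}\label{eq:H}
\psi(u)=\E(1+uX)_+^{(p-1)/2}\quad\text{is nondecreasing on }[0,\infty).
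\end{equation}
Then the sequence $(b_n)$ defined by \eqref{eq:bn} is log-convex.
\end{theorem}

Every nonnegative $X$ satisfies \eqref{eq:H}, so Theorem \ref{thm:main} contains the Lamkin--Tkocz conjecture. For each $p>1$ it also covers variables of both signs (see Remark \ref{rem:example} for $p<3$). For $p\ge3$ the hypothesis reduces to a condition on the mean. Indeed, $\psi$ is then convex, and if $\E X\ge0$, Jensen's inequality gives $\psi(u)\ge1=\psi(0)$, so $\psi$ is nondecreasing.

\begin{corollary}\label{cor:mean}
Let $p\ge3$ and let $X$ be integrable, with $\E X_+^p<\infty$ and $\E X\ge0$. Then $(b_n)$ is log-convex.
\end{corollary}

When $\E X=0$, we can apply this to both $X$ and $-X$ and add the two sequences. When $p=2$, the central moments are simply $\mathrm{Var}(X)/n$. This gives the following result.

\begin{corollary}\label{cor:central}
Let $p=2$ or $p\ge3$, and let $\E|X|^p<\infty$. Then the sequence $\E|\bar X_n-\E X|^p$, $n=1,2,\ldots$, is log-convex.
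\end{corollary}

The restrictions on the exponent in these corollaries cannot be relaxed, and neither can the one on the mean.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}[(a)]
\item Let $0<p<3$, $p\ne2$, and $\Prob(X=1)=\Prob(X=-1)=\frac12$. Then the sequence $\E|\bar X_n|^p=2b_n$ is not convex, hence not log-convex.
\item Let $p=2$, $\Prob(X=1)=\frac34$ and $\Prob(X=-3)=\frac14$. Then $\E X=0$ and $b_7^2>b_6b_8$.
\item For every $p>0$ there are $\theta<\frac12$, arbitrarily close to $\frac12$, such that $(b_n)$ is not log-convex when $\Prob(X=1)=\theta=1-\Prob(X=-1)$.
\end{enumerate}
\end{theorem}

If we ask only for convexity, the mean plays no role and there is a pointwise inequality.

\begin{theorem}\label{thm:convex}
Let $I\subseteq\R$ be an open interval and let $f\in C^2(I)$ be such that $f''$ is nonnegative and convex. For $n\ge2$ and $x_1,\dots,x_{n+1}\in I$, let $A_k$ be the average of $f\big(\frac1k\sum_{j\in J}x_j\big)$ over all $k$-element subsets $J$ of $\{1,\dots,n+1\}$. Then
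\begin{equation}\label{eq:pop}
2A_n\le A_{n-1}+A_{n+1}.
\end{equation}
Conversely, if $f\in C^2(\R)$ satisfies \eqref{eq:pop} for all $n\ge2$ and all real $x_j$, then $f''$ is nonnegative and convex.
\end{theorem}

For $n=2$, \eqref{eq:pop} is Popoviciu's inequality \cite{P}, which holds for every convex $f$. Taking expectations gives the next corollary. For Bernoulli $X$, $(a_n)$ is the sequence of Bernstein polynomials of $f$, whose convexity in $n$ was studied by Aram\u{a} and Ripianu \cite{AR}.

\begin{corollary}\label{cor:convex}
Suppose that the expectations \eqref{eq:an} are finite.
\begin{enumerate}[(a)]
\item If $f\in C^2(I)$, $f''$ is nonnegative and convex, and $X$ takes values in $I$, then $(a_n)$ is convex. In particular, $(\E|\bar X_n|^p)$ is convex for $p\ge3$, whatever the mean of $X$.
\item Let $f\colon[0,\infty)\to[0,\infty)$ be continuous, and $C^2$ on $(0,\infty)$ with $f''$ nonpositive and concave. If $X\ge0$, then $(a_n)$ is concave, hence log-concave.
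\end{enumerate}
\end{corollary}

Part (b) extends the log-concavity theorem of \cite{LT}: of the infinitely many sign conditions imposed there on the derivatives of $f$, only the second and the fourth are needed. It applies, for example, to $f(x)=1-(1-x)_+^3$.

\begin{remark}\label{rem:method}
The pointwise inequality of \cite{GMR} compares $n^{-2}(\sum_{J}x_j)(\sum_{J^c}x_j)$, $|J|=n$, with $(n^2-1)^{-1}(\sum_{J}x_j)(\sum_{J^c}x_j)$, $|J|=n-1$, in convex order, for $2n$ nonnegative numbers. It has no analogue for absolute moments of signed numbers: for $(1,1,-1,-1)$ it would give $\frac13\le3^{-p}$. Our proof of Theorem \ref{thm:main} shares with \cite{GMR} the intermediate expression $st+tx+sy$. For $x,y>0$, this is a convex combination of $t(s+x+y)$ and $s(t+x+y)$, which fails when $x$ and $y$ have opposite signs. We average over $x$ and $y$ first and use independence instead (Lemma \ref{lm:square}). That lemma is a fractional variant of the Ra\c{s}a-type inequalities for convolutions of ordered measures, for which see Komisarski and Rajba \cite{KR1,KR2}.
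\end{remark}

Section 2 contains the proofs of Theorems \ref{thm:main}, \ref{thm:sharp} and \ref{thm:convex}, the last together with Corollary \ref{cor:convex}. Section 3 gives examples, a vector-valued version and an open problem.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}

Let $Y$ be an independent copy of $X$. Hypothesis \eqref{eq:H} is used only through the following lemma.

\begin{lemma}\label{lm:square}
Under the assumptions of Theorem \ref{thm:main}, for all $c\in\R$ and $u,v\ge0$,
\begin{equation}\label{eq:square}
2\,\E(c+uX+vY)_+^p\le\E\big(c+u(X+Y)\big)_+^p+\E\big(c+v(X+Y)\big)_+^p
\end{equation}
and
\begin{equation}\label{eq:drift}
\E\big[X(c+X)_+^{p-1}\big]\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Put $\alpha=(p-1)/2$ and $g_u(r)=\E(r+uX)_+^\alpha$. For every $r\in\R$, the function $u\mapsto g_u(r)$ is nondecreasing on $[0,\infty)$. For $r>0$ this follows from $g_u(r)=r^\alpha\psi(u/r)$. For $r\le0$ it holds because $(r+ux)_+$ is nondecreasing in $u$ when $x\ge0$ and vanishes when $x<0$.

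Since $2\alpha+1=p$, the beta integral gives
\[
(x+y)_+^p=C\int_\R(x+r)_+^\alpha(y-r)_+^\alpha\,\dd r,\qquad x,y\in\R,
\]
with $C=1/B(\alpha+1,\alpha+1)$. By independence and Tonelli's theorem,
\[
\Phi(u,v):=\E(c+uX+vY)_+^p=C\int_\R g_u(r)g_v(c-r)\,\dd r.
\]
The function $\Phi$ is finite and symmetric, so
\[
\Phi(u,u)+\Phi(v,v)-2\Phi(u,v)=C\int_\R\big[g_u(r)-g_v(r)\big]\big[g_u(c-r)-g_v(c-r)\big]\,\dd r.
\]
The two brackets are both nonnegative if $u\ge v$ and both nonpositive if $u\le v$. This proves \eqref{eq:square}.

The same representation shows that $\Phi(u,0)=\E(c+uX)_+^p$ is nondecreasing in $u$. Differentiating at $u=1$ gives \eqref{eq:drift}. We may differentiate under the expectation because, for $\frac12\le u\le2$, the quantity $|X|(c+uX)_+^{p-1}$ is at most a constant multiple of $1+X_+^p$.
\end{proof}

Fix $n\ge2$ and set
\[
M_k=\E(S_k)_+^p=k^pb_k,\qquad \kappa=1-n^{-2},\qquad \lambda=p-(p-1)\kappa.
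\]
The inequality $b_n^2\le b_{n-1}b_{n+1}$ is equivalent to
\begin{equation}\label{eq:goal}
\kappa^pM_n^2\le M_{n-1}M_{n+1}.
\end{equation}
For $s,t\in\R$, define
\[
F(s)=\E(s+X)_+^p,\qquad G(s)=\E\big[X(s+X)_+^{p-1}\big],\qquad H(s)=\E(s+X+Y)_+^p
\]
and
\[
K(s,t)=\kappa^{p-1}\big[\lambda F(s)F(t)-p\,G(s)G(t)\big].
\]

\begin{lemma}\label{lm:kernel}
For all $s,t\in\R$, we have $2K(s,t)\le t_+^pH(s)+s_+^pH(t)$.
\end{lemma}

\begin{proof}
We use the tangent line inequality
\begin{equation}\label{eq:tangent}
pzw^{p-1}-(p-1)w^p\le z_+^p,\qquad w\ge0,\ z\in\R.
\end{equation}
Take $w=\kappa(s+x)_+(t+y)_+$ and $z=(s+x)(t+y)-xy=st+tx+sy$, and denote the left side of \eqref{eq:tangent} by $L(x,y)$. Then
\[
L(x,y)=\kappa^{p-1}\Big[\lambda(s+x)_+^p(t+y)_+^p-p\,xy\,(s+x)_+^{p-1}(t+y)_+^{p-1}\Big].
\]
Thus $K(s,t)=\E L(X,Y)$ and $L(x,y)\le(st+tx+sy)_+^p$. By symmetry, there are three cases.

\smallskip
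\emph{Case 1: $s,t>0$.} By \eqref{eq:square} with $c=st$, $u=t$ and $v=s$,
\[
2K(s,t)\le2\,\E(st+tX+sY)_+^p\le t^pH(s)+s^pH(t).
\]

\emph{Case 2: $s,t\le0$.} We have $L(x,y)=0$ unless $s+x>0$ and $t+y>0$. In that case $x\ge s+x>0$ and $y\ge t+y>0$, so $z\le0$ and $L(x,y)\le0$. Hence $K(s,t)\le0$.

\smallskip
\emph{Case 3: $s\le0<t$.} Since $X\ge s+X$, we have $G(s)\ge F(s)\ge0$. Also $G(t)\ge0$ by \eqref{eq:drift}. Therefore
\[
K(s,t)\le F(s)\,\kappa^{p-1}\big[\lambda F(t)-pG(t)\big].
\]
Let $W=\kappa(t+Y)_+$. Writing $Y=(t+Y)-t$ in $G(t)$ and applying \eqref{eq:tangent}, we get
\[
\kappa^{p-1}\big[\lambda F(t)-pG(t)\big]=\E\big[ptW^{p-1}-(p-1)W^p\big]\le t^p.
\]
Finally, \eqref{eq:square} with $c=s$, $u=1$ and $v=0$ gives $2F(s)\le H(s)+s_+^p=H(s)$. Hence $2K(s,t)\le t^pH(s)$.
\end{proof}

Let $S$ and $T$ be independent copies of $S_{n-1}$. Then $\E S_+^p=M_{n-1}$, $\E F(S)=M_n$ and $\E H(S)=M_{n+1}$. The variable $X_n(S_n)_+^{p-1}$ is integrable, as its absolute value is at most $\big((S_{n-1})_++(X_n)_+\big)^p$. By the exchangeability of $X_1,\dots,X_n$,
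\[
\E G(S)=\E\big[X_n(S_n)_+^{p-1}\big]=\frac1n\E\big[S_n(S_n)_+^{p-1}\big]=\frac{M_n}{n}.
\]
Consequently,
\[
\E K(S,T)=\kappa^{p-1}\big(\lambda-pn^{-2}\big)M_n^2=\kappa^pM_n^2.
\]
By Lemma \ref{lm:kernel}, $\E K(S,T)\le M_{n-1}M_{n+1}$. This is \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

For $|q|<1$, let $\ell(q)=\sum_{k\ge1}k^pq^k$.

\smallskip
(a) We estimate the sum
\[
\Sigma(\e)=\sum_{k\ge1}(-1)^ke^{-\e k}\,\E|S_k|^p
\]
in two ways as $\e\to0^+$. The Green function of the simple random walk is
\[
\sum_{k\ge0}z^k\Prob(S_k=j)=\frac{\rho(z)^{|j|}}{\sqrt{1-z^2}},\qquad \rho(z)=\frac{1-\sqrt{1-z^2}}{z},\qquad 0<|z|<1.
\]
Hence $\Sigma(\e)=2\ell(\rho(-e^{-\e}))/\sqrt{1-e^{-2\e}}$. As $\e\to0^+$, we have $\rho(-e^{-\e})\to-1^+$. The classical Abel summation of the alternating zeta series gives
\[
\lim_{q\to-1^+}\ell(q)=(2^{p+1}-1)\zeta(-p),
\]
which is nonzero because $p>0$ is not an even integer. So $|\Sigma(\e)|$ is of exact order $\e^{-1/2}$.

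Suppose now that $d_k=\E|\bar X_k|^p$ is convex. Write $\Delta$ for the forward difference, and $\lesssim$ for inequalities up to constants depending only on $p$. Since $\E S_k^4\le3k^2$, we have $d_k\lesssim k^{-p/2}$. By convexity, $-\Delta d_k$ decreases to $0$, so $\frac k2|\Delta d_k|\le d_{\lceil k/2\rceil}$. Thus
\[
\sum_{j\ge k}|\Delta^2d_j|=|\Delta d_k|\lesssim k^{-p/2-1}.
\]
Let $w_k=k^pe^{-\e k}$ with $0<\e<1$. Then $|\Delta^iw_k|\lesssim k^{p-i}e^{-\e k/2}$ for $i=0,1,2$. The identity
\[
\Delta^2(dw)_k=w_{k+2}\,\Delta^2d_k+2\,\Delta d_k\,\Delta w_{k+1}+d_k\,\Delta^2w_k
\]
now gives
\[
\sum_{N\le k<2N}|\Delta^2(dw)_k|\lesssim N^{p/2-1}e^{-\e N/2},\qquad N\ge1.
\]
Put $\gamma=\max\{\frac p2-1,\frac14\}$. Summing by parts twice, and then summing the last bound over $N=1,2,4,\ldots$, we obtain
\[
|\Sigma(\e)|=\Big|\sum_{k\ge1}(-1)^kd_kw_k\Big|\lesssim1+\sum_{k\ge1}|\Delta^2(dw)_k|\lesssim\e^{-\gamma}.
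\]
Since $p<3$, we have $\gamma<\frac12$, a contradiction.

\smallskip
(b) For $4\le n\le8$, a positive sum has at most one summand equal to $-3$, so
\[
b_n=\Big(\frac34\Big)^n\Big[1+\frac n3\Big(1-\frac4n\Big)^2\Big].
\]
For $n=6,7,8$, the bracket equals $\frac{11}9$, $\frac{10}7$, $\frac53$, and $\frac{100}{49}>\frac{55}{27}$.

\smallskip
(c) Let $0<\theta<\frac12$ and $q=\sqrt{\theta/(1-\theta)}$. If $\pi_n(j)$ denotes $\Prob(S_n=j)$ in the symmetric case, then $\Prob(S_n=j)=(4\theta(1-\theta))^{n/2}q^j\pi_n(j)$. The numbers $\sqrt n\,\pi_n(j)$ are uniformly bounded, and for fixed $j$ they tend to $\sqrt{2/\pi}$ along $n\equiv j\pmod 2$. By dominated convergence,
\[
b_n\sim\sqrt{2/\pi}\;n^{-p-1/2}\big(4\theta(1-\theta)\big)^{n/2}\,C_{n\bmod2},\qquad C_i=\sum_{j\ge1,\ j\equiv i\ (\mathrm{mod}\ 2)}j^pq^j.
\]
So $b_{n-1}b_{n+1}/b_n^2$ has the limit points $(C_0/C_1)^{\pm2}$, and log-convexity forces $C_0-C_1=\ell(-q)$ to vanish. The function $\ell$ is analytic and not identically zero on $(-1,1)$. Hence $\ell(-q)\ne0$ for some $q<1$ arbitrarily close to $1$. \qed

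\subsection{Proofs of Theorem \ref{thm:convex} and Corollary \ref{cor:convex}}

After a translation, we may assume that $\sum x_i=0$. Put $y_i=-x_i/n$ and $c=n/(n-1)$. The average of the numbers $x_1,\dots,x_{n+1}$ with $x_i$ omitted is $y_i$, and with both $x_i$ and $x_j$ omitted it is $c(y_i+y_j)$. So $A_{n-1}+A_{n+1}-2A_n$ equals
\[
D(y)=f(0)+\frac1{n(n+1)}\sum_{i\ne j}f\big(c(y_i+y_j)\big)-\frac2{n+1}\sum_if(y_i).
\]
Let $J=[\min x_i,\max x_i]$. We show that $D\ge0$ on the compact set
\[
Q=\Big\{y\in\R^{n+1}:\ \sum_iy_i=0,\ -ny_i\in J\text{ for all }i\Big\}.
\]
For $y\in Q$, all the arguments of $f$ in $D(y)$ lie in $J$.

Fix $\e>0$ and let $y$ minimise $D(y)+\e\sum y_i^2$ on $Q$. Suppose that $y\ne0$, and relabel so that $y_1$ is the largest coordinate and $y_2$ is the smallest. Then $y_1>y_2$ and
\[
\frac{n+1}2(\partial_1-\partial_2)D(y)=\frac1{n-1}\sum_{j=3}^{n+1}h(y_j)-\big[f'(y_1)-f'(y_2)\big],
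\]
where
\[
h(z)=f'\big(c(y_1+z)\big)-f'\big(c(y_2+z)\big)=c\int_{y_2}^{y_1}f''\big(c(u+z)\big)\,\dd u.
\]
Since $f''$ is convex, $h$ is convex on the convex hull of $y_3,\dots,y_{n+1}$. So the average of the $h(y_j)$ is at least $h(\bar z)$, where $\bar z=-(y_1+y_2)/(n-1)$. By the choice of $y_1$ and $y_2$, we have $y_1+ny_2\le0\le y_2+ny_1$, and therefore
\[
c(y_1+\bar z)-y_1=-\frac{y_1+ny_2}{(n-1)^2}\ge0,\qquad c(y_2+\bar z)-y_2=-\frac{y_2+ny_1}{(n-1)^2}\le0.
\]
As $f'$ is nondecreasing, $h(\bar z)\ge f'(y_1)-f'(y_2)$. Thus $(\partial_1-\partial_2)D(y)\ge0$.

Now decrease $y_1$ and increase $y_2$ by the same small amount. The point stays in $Q$, and $D+\e\sum y_i^2$ strictly decreases, a contradiction. Hence the minimum is attained at $0$, where the value is $0$. Letting $\e\to0$ proves \eqref{eq:pop}.

For the converse, fix $m\in\R$ and $\delta>0$. Apply $D\ge0$ to $f(m+\cdot)$, with $n$ odd, half of the $y_i$ equal to $\delta$ and the other half equal to $-\delta$. For $n=3$, Taylor's formula gives $D=\frac12f''(m)\delta^2+o(\delta^2)$, so $f''(m)\ge0$. Letting instead $n\to\infty$ with $\delta$ fixed gives
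\[
f(m+2\delta)-4f(m+\delta)+6f(m)-4f(m-\delta)+f(m-2\delta)\ge0.
\]
This property passes to the convolutions of $f$ with smooth, compactly supported probability densities, which therefore have a nonnegative fourth derivative. Their second derivatives are convex, and in the limit so is $f''$. \qed

\medskip
To prove Corollary \ref{cor:convex}, take $x_j=X_j$ in \eqref{eq:pop} and note that $\E A_k=a_k$. This gives (a); for $f(x)=|x|^p$ with $p\ge3$, the function $f''=p(p-1)|x|^{p-2}$ is nonnegative and convex. For (b), apply \eqref{eq:pop} to $-f$ on $(0,\infty)$, extend it to nonnegative $x_j$ by continuity, and take expectations. We get $a_n\ge\frac12(a_{n-1}+a_{n+1})\ge\sqrt{a_{n-1}a_{n+1}}$. \qed

\section{Final remarks}

\begin{remark}\label{rem:example}
Condition \eqref{eq:H} is strictly weaker than $X\ge0$ also for $1<p<3$. Let $\alpha=(p-1)/2$. Let $X$ be uniform on $[-1,0]$ with probability $\alpha/3$, and equal to $1$ otherwise. Then
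\[
\frac{\psi'(u)}\alpha=\Big(1-\frac\alpha3\Big)(1+u)^{\alpha-1}-\frac\alpha3\int_0^{\min\{1,1/u\}}x(1-ux)^{\alpha-1}\,\dd x,\qquad u>0.
\]
The integral is at most $\alpha^{-1}\min\{1,u^{-2}\}$. The first term is at least $\frac23(1+u)^{-1}\ge\frac13\min\{1,u^{-2}\}$. So $\psi'\ge0$.
\end{remark}

\begin{remark}
Equality occurs in Corollary \ref{cor:mean} for nonconstant centred variables. For an integer $m\ge2$, let $X=1$ with probability $\frac m{m+1}$ and $X=-m$ otherwise. Then $b_n=(\frac m{m+1})^n$ for $n\le m+1$, so $b_n^2=b_{n-1}b_{n+1}$ for $2\le n\le m$.
\end{remark}

\begin{remark}
Corollary \ref{cor:central} holds for random vectors in a separable Hilbert space, with the norm in place of the absolute value. In $\R^d$, $\|x\|^p$ is a constant multiple of the average of $|\langle x,\theta\rangle|^p$ over the unit sphere, so the sequence is a mixture of log-convex sequences. The general case follows by projecting onto an increasing sequence of finite-dimensional subspaces and using monotone convergence.
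\end{remark}

We have not been able to prove log-convexity of the absolute moments of order $p\ge3$ about an arbitrary point. Corollary \ref{cor:convex} gives their convexity. By Theorem \ref{thm:sharp}(c), one of the two one-sided parts may fail to be log-convex, so the proof of Corollary \ref{cor:central} does not apply.

\begin{conjecture}
For $p\ge3$ and every real random variable $X$ with $\E|X|^p<\infty$, the sequence $(\E|\bar X_n|^p)$ is log-convex.
\end{conjecture}

\end{document}
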